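# The Minimax Rate of Test-Time Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-Time Augmentation (TTA) uses a symmetry of the task only after the model has been trained. We determine how much of the statistical value of the symmetry survives this delay. For regression over a Besov ball $B^s_{p,\infty}$ in dimension $d$, with $1\le p\le2$ and orbits of dimension $r\le d/2$, we find the minimax error of TTA for all sample sizes $n$ and numbers of views $m$, up to logarithms. The optimum is over all learners, views and weights. With $\delta=1/p-1/2$, using $m$ views is equivalent to multiplying the sample size by $m^{1-d\delta/s}$, until the error reaches a floor. At the floor, TTA has removed $r$ dimensions but has lost $r\delta$ derivatives. Hence TTA matches training-time augmentation when $p=2$ and is polynomially worse for every $p<2$. The loss disappears if the views are averaged before the last nonlinearity of the model.

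## 1 Introduction

A transformation that preserves labels can be used at two moments. Data augmentation applies it to the training sample. TTA applies it to the test input and averages the outputs of a model that is already fixed. The second option needs no retraining, so one would like to know when it can replace the first.

Kimura [11] analyzed TTA as an ensemble. He bounded its error by the average error of the views, computed optimal weights, and identified the improvement with an ambiguity term. He left open how the benefit depends on the sample size and on the complexity of the hypothesis class. Mei, Misiakiewicz and Montanari [12] showed that averaging the outputs of standard kernel ridge regression gives no significant improvement in high dimension. This concerns one learner, and another learner might be better suited to averaging.

We give a minimax answer, in which the learner is arbitrary. The results are the following.

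- We find the joint law of the optimal TTA error in the sample size and the number of views. The lower bound allows views and real weights that depend on the data.
- We prove that TTA attains the training-time rate for $p=2$ and misses it by a power of $n$ for $p<2$. The gap remains with infinitely many views and oracle weights.
- We find the sharp trade-off between the errors of a model with and without TTA. A learner that is rate-optimal on its own gains at most logarithmic factors in the worst case.
- We construct a model, trained without the symmetry, that attains the training-time rate when its last hidden layer is averaged over the views.

## 2 Preliminaries

### 2.1 Problem formulation

Let $\mathbb T=\mathbb R/\mathbb Z$ and $d=k+r$, where $r\ge1$ and $k\ge2$. Inputs are $x=(z,t)\in\mathbb T^k\times\mathbb T^r$. We observe
$$y_l=f(x_l)+\xi_l,\qquad l=1,\dots,n,$$
where the $x_l$ are uniform, the $\xi_l$ are standard normal, and all are independent. We write $|\cdot|$ for the maximum norm and the associated periodic distance, and $\|\cdot\|$ for the $L^2$ norm.

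Fix $1\le p\le2$, put $\delta=1/p-1/2$, and assume
$$s>\max\{d\delta,\ r/p\}.$$
This holds, for example, if $s>d/p$. Let $q=\lfloor s\rfloor+1$ and $\Delta_vf=f(\cdot+v)-f$. The target belongs to the Besov ball
$$\mathcal B=\{f:\ \|f\|_\infty\le1,\ \ \|\Delta_v^qf\|_p\le|v|^s\text{ for all }v\in\mathbb R^d\}.$$
Smaller $p$ permits detail that is more concentrated in space.

Constants $c,C>0$ depend only on $d,s,p$ and the number $\varepsilon$ below, and $n$ is sufficiently large. We write $A\lessapprox B$ if $A\le C(\log n)^CB$, and $A\approx B$ if this holds in both directions.

### 2.2 TTA over a symmetry group

Fix any $\varepsilon\in(0,1/2]$.

**Definition 1 (Admissible task).** Let $\Phi$ be a smooth volume-preserving diffeomorphism of $\mathbb T^d$ with $\sup\|\nabla\Phi-I\|_{\rm op}\le\varepsilon$. Put
$$g_\tau(x)=\Phi\big(\Phi^{-1}(x)+(0,\tau)\big),\qquad\tau\in\mathbb T^r.$$
The pair $(\Phi,f)$ is *admissible* if $f\in\mathcal B$ and $f\circ g_\tau=f$ almost everywhere for every $\tau$.

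Thus the symmetry is a slightly deformed group of translations. It preserves both the input distribution and the target. Its orbits have dimension $r$, and the quotient has dimension $k$.

For a model $h\in L^2$ and a finite signed measure $w$ on $\mathbb T^r$, the weighted TTA output is
$$T_wh=\int h\circ g_\tau\,w(d\tau).$$
If $w$ is supported on $m$ points, this is a weighted sum of $m$ views. We write $P$ for $T_w$ with $w$ the uniform distribution. It is the orthogonal projection onto the invariant functions.

## 3 Minimax theory for the Test-Time Augmentation

### 3.1 Minimax formulation of TTA

The next definition expresses that training does not use the transformations.

**Definition 2 (Minimax error of TTA).** An *$m$-view procedure* is a possibly randomized map from the sample to a pair $(h,w)$, with $w$ supported on at most $m$ points. For $m=\infty$, the support is unrestricted. The map does not depend on $\Phi$, but $T_w$ uses the true transformations. Define
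$$\mathcal R(n,m)=\inf_{\text{procedures}}\ \sup_{(\Phi,f)\text{ admissible}}\mathbb E\|T_wh-f\|^2.$$
Let $\mathcal R_{\rm train}(n)$ be the minimax error of estimators that are given $\Phi$.

**Theorem 1 (The rate of TTA).** *Let $\kappa=1-d\delta/s$ and $s_*=s-\min\{r,k\}\delta$.*

*(a) If $r\le k$, then uniformly in $m\in\{1,2,\dots,\infty\}$,*
$$\mathcal R(n,m)\approx(n\,m^{\kappa})^{-\frac{2s}{2s+d}}+n^{-\frac{2s_*}{2s_*+k}}.$$

*(b) For every $r$,*
$$\mathcal R(n,\infty)\approx n^{-\frac{2s_*}{2s_*+k}},\qquad\mathcal R_{\rm train}(n)\approx n^{-\frac{2s}{2s+k}}.$$

For example, take $k=r=2$, $s=3$ and $p=1$. The optimal errors without augmentation, with TTA, and with training-time augmentation are $n^{-3/5}$, $n^{-2/3}$ and $n^{-3/4}$. Here $m$ views are worth a factor $m^{1/3}$ in sample size, and the benefit ends at $m=n^{1/3}$.

Theorem 1 follows from Theorems 2–4 below and the following calculation. For a resolution $N\ge1$, put
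$$m_N=\min\{m,N^r\},\qquad V(N)=\frac{N^d}{n\,m_N},\qquad B(N)=N^{-sp}\Big(\frac{N^d}{n}\Big)^{1-p/2}.$$
Here $V$ is the variance left after averaging, and $B$ is the error of thresholding before averaging. The function $V$ grows at least like $N^k$, while $B$ is proportional to $N^{-p(s-d\delta)}$. They cross where $N^{2s+d}=n\,m_N^{2/p}$, that is, at
$$N_*=\min\big\{(n\,m^{2/p})^{1/(2s+d)},\ n^{1/(2s+d-2r/p)}\big\}.$$
Since $s>r/p$, we have $n^c\le N_*^d\le n^{1-c}$. Substitution gives
$$\mathcal E(n,m):=V(N_*)=B(N_*)=\max\Big\{(n\,m^\kappa)^{-\frac{2s}{2s+d}},\ n^{-\frac{2(s-r\delta)}{2(s-r\delta)+k}}\Big\}.\tag{1}$$

### 3.2 Upper bounds for the TTA

Define the smoothing operators
$$A_jf=f-(-1)^q\int_{[0,1]^d}\Delta^q_{2^{-j}v}f\,dv,\qquad K_j=A_j^2,$$
and put $\Pi_0=K_0$ and $\Pi_j=K_j-K_{j-1}$. The unshifted copy of $f$ cancels in $A_j$. Hence each operator is a convolution with a kernel bounded by $C2^{jd}$ and supported within distance $C2^{-j}$ of zero. For $f\in\mathcal B$,
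$$\|f-A_jf\|_p+\|f-K_jf\|_p+\|\Pi_jf\|_p\le C2^{-js},\qquad\|f-K_jf\|^2\le C2^{-jsp}.\tag{2}$$
The second bound follows from the first and boundedness. Define the empirical components
$$h_j(x)=\frac1n\sum_ly_l\,\Pi_j(x-x_l).$$
In this subsection, $T=T_w$, where $w$ is uniform on the regular grid of $\lfloor m^{1/r}\rfloor^r$ points containing zero. For $m=\infty$ we take $T=P$. The operator $T$ is a contraction on every $L^p$, and $Tf=f$. Let $S_\vartheta(u)=\operatorname{sign}(u)(|u|-\vartheta)_+$.

**Lemma 1.** *The variable $Th_j(x)$ has mean $T\Pi_jf(x)$ and variance at most $CV(2^j)$. Suppose $V(2^j)\log n\le1$, and let $\vartheta_j=C_1\sqrt{V(2^j)\log n}$ with $C_1$ large. Then*
$$\mathbb E\|S_{\vartheta_j}(Th_j)-T\Pi_jf\|^2\le C\min\{\vartheta_j^2,\ \vartheta_j^{2-p}2^{-jsp}\}+Cn^{-2}.$$

*Proof.* The map $\tau\mapsto g_\tau x$ is bi-Lipschitz. So the set of $\tau$ for which $g_\tau x$ lies in a given ball of radius $C2^{-j}$ has $w$-measure at most $C/m_{2^j}$. Therefore $Th_j(x)=n^{-1}\sum_ly_lZ(x_l)$, where $|Z|\le CnV(2^j)$ and $\int|Z|\le C$. This gives the variance bound, and the mean follows by linearity.

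Write $u=T\Pi_jf(x)$. If $V(2^j)\log n\le1$, the fourth moment of $Th_j(x)-u$ is bounded. By Bernstein's inequality, $|Th_j(x)-u|\le\vartheta_j$ with probability at least $1-n^{-4}$. On that event the squared thresholding error is at most
$$\min\{u^2,4\vartheta_j^2\}\le(2\vartheta_j)^{2-p}|u|^p.$$
The complement contributes $Cn^{-2}$ by Cauchy–Schwarz. Integrate in $x$ and use (2). ∎

**Theorem 2.** *For every $r$ and $m$, we have $\mathcal R(n,m)\le C\,\mathcal E(n,m)\log n$. Also,*
$$\mathcal R(n,\infty)\le Cn^{-\frac{2(s-k\delta)}{2(s-k\delta)+k}}.$$

*Proof.* Choose $J$ with $N_*/2<2^J\le N_*$. Let $J'$ be the largest integer with $2^{J'd}\log n\le n$. Let $\vartheta_j^0=C_1\sqrt{2^{jd}\log n/n}$ be the single-view thresholds, and put
$$h=\sum_{j\le J}h_j+\sum_{J<j\le J'}S_{\vartheta_j^0}(h_j).\tag{3}$$
Then
$$Th-f=\sum_{j\le J}T(h_j-\Pi_jf)+\sum_{J<j\le J'}T\big(S_{\vartheta^0_j}(h_j)-\Pi_jf\big)-T(f-K_{J'}f).$$
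A term of the first sum has mean square at most $CV(2^j)$. By contraction and Lemma 1 with $m=1$, a term of the second has mean square at most $CB(2^j)\log n+Cn^{-2}$. By (2), the last term has squared norm at most $CB(2^{J'})\log n$. Minkowski's inequality and summation of two geometric series prove the first claim.

For the second claim, write $\Pi_j=(A_j+A_{j-1})(A_j-A_{j-1})$. As in Lemma 1, the kernel of $P(A_j+A_{j-1})$ is bounded by $C2^{jk}$. Its absolute integral in either variable is at most $C$. Its norm is therefore at most $C2^{jk/2}$ from $L^1$ to $L^2$, and at most $C$ on $L^2$. Interpolation and (2) give $\|P\Pi_jf\|\le C2^{-j(s-k\delta)}$. Hence $h=\sum_{j\le J}h_j$ satisfies
$$\mathbb E\|Ph-f\|^2\le C\big(2^{Jk}/n+2^{-2J(s-k\delta)}\big)$$
for every $J$. Optimize over $J$. ∎

### 3.3 Lower bounds for the TTA

We construct targets supported on thin tubes around random orbits. First we show that the sample does not locate a tube. Then we show that a model whose average is correct on the true tube must respond on many parallel, empty tubes. The difficulty is to exclude cancellation of these false responses along the orbits.

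Assume $r\le k$. Choose powers of two $N,L,D$ with
$$N_*/2<N\le N_*,\qquad C_0\log n\le L<2C_0\log n,\qquad L\le D\le N/4,$$
and with $D$ within a constant factor of $\max\{L,m_N^{1/k}\}$. This is possible because $m_N^{1/k}\le N$. Put
$$\sigma=c_0/N,\qquad\lambda=L^{-2k-2},\qquad a^2=\lambda N^d/n.$$
The constant $C_0$ is large and $c_0$ is small. Divide $\mathbb T^k$ into cubes of side $D/N$. A *block* is the product of one such cube with $\mathbb T^r$. We make the following construction independently in each block, measuring $z$ from the center of its cube.

**Random heights.** Let $\mathbb L=(\mathbb Z/N\mathbb Z)^r$. For $i\in\mathbb L$, put
$$\Gamma_i=\frac2L\sum_{\substack{R\text{ dyadic}\\L\le R\le D}}\ \sum_{o\in R\mathbb L}\zeta_{R,o}\,(R-|i-o|)_+,\qquad H_i=\lfloor\Gamma_i+\beta_i/2\rfloor.$$
The $\zeta_{R,o}$ are uniform on $[0,1]^k$, the $\beta_i$ are uniform on $\{0,1\}^k$, and all are independent. Rounding is coordinatewise. We call the functions $(R-|\cdot-o|)_+$ *tents*.

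At most $2^r$ tents of each radius are nonzero at a given point. For large $C_0$ it follows that $H_i\in\{0,\dots,D\}^k$, and that $|\Gamma_i-\Gamma_j|\le1/8$ on the neighborhood $\mathcal N_i=\{j:|j-i|\le1\}$. So each coordinate of $H$ takes at most two consecutive values on $\mathcal N_i$.

Define the *level* $M_i$ as the coordinatewise minimum of $H$ on $\mathcal N_i$. Define the *pattern* $\pi_i=(H_j-M_i)_{j\in\mathcal N_i}$, whose entries lie in $\{0,1\}^k$.

**Random orbits.** Take further independent variables $\eta_i$ with density $\varphi(u)\propto(1-u^2)^3$ on $[-1,1]$. Let $\chi_i(t)=\chi(Nt-i)$ be a smooth nonnegative partition of unity, with $\chi$ supported in $(-1,1)^r$. Put
$$\gamma(t)=\sigma\sum_i(H_i+\eta_ie_1)\chi_i(t).$$
On the support of $\chi_i$,
$$\gamma/\sigma=M_i+\sum_{j\in\mathcal N_i}\big(\pi_i(j)+\eta_je_1\big)\chi_j.\tag{4}$$
Thus $|\gamma|\le(D+1)\sigma$, and $|\partial^\alpha\gamma|\le C_\alpha\sigma N^{|\alpha|}$ for derivatives of order $|\alpha|\ge1$.

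Since $k\ge2$, there are smooth divergence-free fields $Y_1,\dots,Y_k$, supported in $(-1/2,1/2)^k$, with $Y_b=e_b$ on $[-1/4,1/4]^k$. They are obtained by cutting off linear stream functions. Let $F_u$ be the time-one flow of $\sum_bu_bY_b$. On the block, set
$$\Phi(z,t)=\Big(\frac DN\,F_{N\gamma(t)/D}\Big(\frac{Nz}D\Big),\ t\Big).$$
This map preserves volume and is the identity near the boundary of the block. We have $|N\gamma/D|\le2c_0$ and $|\nabla\gamma|=O(c_0)$. For small $c_0$ this gives $\|\nabla\Phi-I\|_{\rm op}\le\varepsilon$ and
$$\Phi(z,t)=(z+\gamma(t),t)\qquad\text{for }|z|\le(D+1)\sigma.\tag{5}$$

**The target.** Fix $\Psi\in C_c^\infty((-1/2,1/2)^k)$ such that $\psi=-\partial\Psi/\partial z_1$ has unit $L^2$ norm. For $v\in\mathbb Z^k$ with $|v|\le D$, put
$$\Psi_v(z,t)=\Psi\Big(\frac{z-\gamma(t)}\sigma-v\Big),$$
and define $\psi_v$ in the same way. By (5), these functions are invariant. Writing $\partial_i=\partial/\partial\eta_i$, we have
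$$\partial_i\Psi_v=\chi_i\psi_v.\tag{6}$$

The target equals $a\psi_0$ on each block. Its support has measure at most $D^{-k}$, and its derivatives of order $|\alpha|$ are $O(aN^{|\alpha|})$. Since $N\le N_*$, we have $a^2\le\lambda N^{-2s}m_N^{2/p}$. Therefore
$$\|\Delta_u^qf\|_p\le CaD^{-k/p}\min\{1,(N|u|)^q\}\le C\sqrt\lambda\,|u|^s.$$
Also $\|f\|_\infty\le C\sqrt\lambda$. Every pair $(\Phi,f)$ so constructed is admissible for large $n$.

**The posterior.** Since $nN^{-d}\ge n^c$, Chernoff's bound shows that, with probability at least $1/2$, every cube of the grid of mesh $1/N$ contains at most $2nN^{-d}$ inputs. Fix such inputs. Different blocks, together with their labels, are then independent.

Fix one block, with parameter $\theta=(\zeta,\beta,\eta)$ and target $f_\theta$. Write $\mathbb P_y$ and $\mathbb E_y$ for its posterior. A *cell* is a set $Q=(i+[0,1)^r)/N\subset\mathbb T^r$. The posterior density with respect to the prior is proportional to $\exp\sum_Q\ell_Q$, where
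$$\ell_Q(\theta)=\sum_{l:\,t_l\in Q}\Big(y_lf_\theta(x_l)-\tfrac12f_\theta(x_l)^2\Big)$$
and the sum is over the inputs in the block. The term $\ell_Q$ depends only on $(H_i,\eta_i)$ at the $2^r$ corners of $Q$. Over $Q$, the support of $f_\theta$ lies in $\{|z-\sigma H_i|\le3\sigma\}$ for any corner $i$. This region contains $O(nN^{-d})$ inputs.

Put
$$\mathcal C_i=\sum_u\mathbb P_y(H_i=u)^2.$$
This is the probability that two independent posterior draws have the same height at $i$.

**Lemma 2 (The tube is not located).** $\ \mathbb E\sum_i\mathcal C_i\le CL^{k+1}N^rD^{-k}$.

*Proof.* For two parameters $\theta,\theta'$, let $E_i=\{|\Gamma_i-\Gamma_i'|\le7\}$ and $\mathcal O=\sum_i\mathbf 1_{E_i}$. Equality of the heights at $i$ implies $E_i$. On a cell with corner $i$ we have $|\gamma/\sigma-\Gamma_i|\le3$, so an intersection of the two tubes over that cell also implies $E_i$. Hence
$$\sum_lf_\theta(x_l)f_{\theta'}(x_l)\le C\lambda\,\mathcal O.\tag{7}$$

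We first bound $\mathcal O$ for independent prior draws. Fix indices $i_1,\dots,i_b$, and let $i$ be at distance $\varrho$ from this set, with $\varrho=\infty$ if $b=0$. If $\varrho\ge2L$, take the largest dyadic $R\le\min\{\varrho/2,D\}$. Some tent of radius $R$ is at least $R/2$ at $i$, and it vanishes at $i_1,\dots,i_b$.

Condition on everything except the coefficient of this tent in $\theta$. The events $E_{i_1},\dots,E_{i_b}$ are then determined, while $E_i$ has probability at most $(14L/R)^k$. Thus
$$\mathbb P(E_i\mid E_{i_1},\dots,E_{i_b})\le CL^k\big((1+\varrho)^{-k}+D^{-k}\big).$$
This bound is trivial for $\varrho<2L$.

Since $r\le k$, we have $\sum_{i\in\mathbb L}(1+|i|)^{-k}\le CL$. Put $\mu=N^rD^{-k}$ and $\Lambda=CL^{k+1}$. Summing over all indices gives $\mathbb E\mathcal O^{b+1}\le\Lambda(b+\mu)\,\mathbb E\mathcal O^b$. Consequently
$$\mathbb E\,e^{\mathcal O/(2\Lambda)}\le\sum_{b\ge0}\frac{\mu(\mu+1)\cdots(\mu+b-1)}{2^b\,b!}=2^\mu.\tag{8}$$

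We transfer this bound to the posterior. Let $\mathcal L_\theta=\exp\sum_Q\ell_Q(\theta)$, and define the prior averages
$$Z=\mathbb E_\theta\mathcal L_\theta,\qquad Z_2=\mathbb E_{\theta,\theta'}\big[\mathcal L_\theta\mathcal L_{\theta'}e^{\mathcal O/(4\Lambda)}\big].$$
Jensen's inequality for two posterior draws gives $\sum_i\mathcal C_i\le4\Lambda\log(Z_2/Z^2)$.

The law of the labels has density $Z$ with respect to pure noise, whose expectation we denote by $\mathbb E_0$. Hence $\mathbb E\log Z\ge0$, because it is a relative entropy. Moreover,
$$\mathbb E\log\frac{Z_2}Z\le\log\mathbb E_0Z_2=\log\mathbb E_{\theta,\theta'}\exp\Big(\sum_lf_\theta(x_l)f_{\theta'}(x_l)+\frac{\mathcal O}{4\Lambda}\Big)\le\mu\log2.$$
The last step uses (7), (8) and $\lambda\Lambda\to0$. So $\mathbb E\sum_i\mathcal C_i\le4\Lambda\mu\log2$. ∎

Let $\omega_i(M\mid\pi_i,\eta_{\mathcal N_i})$ be the posterior probability that $M_i=M$, given $\pi_i$ and $\eta_{\mathcal N_i}$.

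**Lemma 3 (Local regularity).** *With probability tending to one over the labels, the following statements hold for all $Q$ and $i$.*

1. *The function $\ell_Q$ and its first two derivatives in $\eta$ are bounded in absolute value by $L^{-r}$, uniformly in $\theta$.*
2. *Every possible pattern $\pi$ satisfies $\mathbb P_y(\pi_i=\pi)\ge c$.*
3. *We have $|\partial_j\omega_i|\le C\omega_i$ and $\omega_i(M\mid\pi_i,\eta_{\mathcal N_i})\le C\,\mathbb P_y(M_i=M\mid\pi_i)$. Given $H$, the posterior density of $\eta_i$ is at most $C\varphi$.*

*Proof.* There are at most $n^C$ choices of a cell and its corner heights. Fix one, and regard $\ell_Q$ as a function of the $2^r$ corner variables $\eta_i$. All derivatives of $f_\theta$ of fixed order in these variables are $O(a)$. The part of $\ell_Q$ not involving the noise is therefore $O(\lambda)$ in $C^2$.

Each derivative of the remaining part, $\sum_l\xi_lf_\theta(x_l)$, is Gaussian with variance $O(\lambda)$. By Sobolev embedding on $[-1,1]^{2^r}$ and Minkowski's inequality, its $C^2$ norm has $L^{\log n}(\mathbb P)$ norm $O(\sqrt{\lambda\log n})$. Markov's inequality and a union bound prove statement 1, since $\sqrt{\lambda\log n}=o(L^{-r})$. We deduce the other statements from it.

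Choose a tent of radius $L$ that is at least $L/2$ at $i$. Condition on all parameters except its coefficient and $(\beta_j)_{j\in\mathcal N_i}$. These variables affect $O(L^r)$ terms $\ell_Q$. Their conditional posterior is therefore at least $c$ times their prior.

The chosen coefficient enters $\Gamma_i$ with a factor in $[1,2]$. So, with prior probability at least $8^{-k}$, every coordinate of $\Gamma_i$ has fractional part in $[5/8,7/8)$. In that case $H_j=\lfloor\Gamma_i\rfloor+\beta_j$ throughout $\mathcal N_i$. The independent event $(\beta_j)_{j\in\mathcal N_i}=\pi$ has probability $2^{-k3^r}$. This proves statement 2.

Finally, integrate the likelihood over the variables $\eta_j$ with $j\notin\mathcal N_i$, obtaining $G(H,\eta_{\mathcal N_i})$. By statement 1, $\log G$ has bounded gradient in $\eta_{\mathcal N_i}$. So does the logarithm of any nonzero nonnegative combination of the functions $G(H,\cdot)$. The function $\omega_i$ is either zero or a ratio of two such combinations. This gives the derivative bound.

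It also shows that $G$ and $\omega_i$ vary by at most a constant factor as $\eta_{\mathcal N_i}$ varies. Since $\mathbb P_y(M_i=M\mid\pi_i)$ is an average of $\omega_i$, statement 3 follows. ∎

**Lemma 4 (False responses do not cancel).** *On the event of Lemma 3, every $h\in L^2$ and every $w$ with at most $m$ views satisfy*
$$\mathbb E_y\int_{\rm block}(T_wh-f)^2\ \ge\ \frac{c\,a^2\sigma^k}{1+m_NN^{-r}\sum_i\mathcal C_i}.$$

*Proof.* Fix a cell $Q$. Let $e_Q$ be the integral of $(T_wh-f)^2$ over the part of the block above $Q$. Put $\nu=\sigma^kN^{-r}$ and
$$W(t)=\int\mathbf 1_Q(t-\tau)\,w(d\tau),\qquad I_Q=\{i:\chi_iW\not\equiv0\}.$$
Each index $i$ belongs to $I_Q$ for at most $Cm_N$ cells $Q$. The map $g_\tau$ preserves volume and adds $\tau$ to $t$. So every invariant $u\in L^2$ satisfies
$$\langle T_wh,\mathbf 1_Qu\rangle=\langle hW,u\rangle.$$
The function $hW$ does not depend on $\theta$.

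*Step 1: responses.* For $|v|\le D$, put $\mathcal A_v=\langle hW,\Psi_v\rangle$. The functions $\mathbf 1_Q\Psi_v$ have disjoint supports and squared norm $O(\nu)$. They are orthogonal to $f$, because $\int\Psi\psi=0$. Thus $\mathcal A_v=\langle T_wh-f,\mathbf 1_Q\Psi_v\rangle$, and Bessel's inequality gives
$$\sum_v\mathcal A_v^2\le C\nu\,e_Q.\tag{9}$$
On the other hand, (6) and Cauchy–Schwarz give
$$\sum_{i\in I_Q}\partial_i\mathcal A_0=\langle T_wh,\mathbf 1_Q\psi_0\rangle\ge a\nu-\sqrt{\nu e_Q}.\tag{10}$$

*Step 2: resampling the level.* By (4) and (6), there is a function $b_i$ such that
$$\partial_i\mathcal A_v=b_i(M_i+v,\pi_i,\eta_{\mathcal N_i}).$$
Define $\rho_{i,v}=\omega_i(M_i+v\mid\pi_i,\eta_{\mathcal N_i})$. Every possible level has the form $M_i+v$ with $|v|\le D$. Therefore
$$\sum_v\rho_{i,v}\,\partial_i\mathcal A_v=\mathbb E_y[\partial_i\mathcal A_0\mid\pi_i,\eta_{\mathcal N_i}].\tag{11}$$

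*Step 3: integration by parts.* Given $H$, the posterior density of $\eta$ is proportional to $e^{-U}$, where $U=-\sum_i\log\varphi(\eta_i)-\sum_{Q'}\ell_{Q'}$. Put
$$X_v=\sum_{i\in I_Q}\big(\rho_{i,v}\,\partial_iU-\partial_i\rho_{i,v}\big).$$
Integration by parts in (11) gives
$$\mathbb E_y\sum_{i\in I_Q}\partial_i\mathcal A_0=\mathbb E_y\sum_v\mathcal A_vX_v.\tag{12}$$
Two further integrations by parts give
$$\mathbb E_yX_v^2=\mathbb E_y\sum_{j\in I_Q}\rho_{j,v}\,\partial_jX_v=\mathbb E_y\sum_{i,j\in I_Q}\big(\rho_{i,v}\rho_{j,v}\,\partial_i\partial_jU+\partial_j\rho_{i,v}\,\partial_i\rho_{j,v}\big).$$
The boundary terms vanish because $\varphi$ and $\varphi'$ vanish at $\pm1$. The integrals converge because $\varphi'^2/\varphi$ and $\varphi\,(\log\varphi)''$ are bounded.

Only pairs with $|i-j|\le1$ contribute to the last sum. By Lemma 3,
$$\begin{aligned}
\sum_v\mathbb E_yX_v^2&\le C\sum_{i\in I_Q}\mathbb E_y\Big[\big(1+|(\log\varphi)''(\eta_i)|\big)\sum_v\rho_{i,v}^2\Big]\\
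&\le C\sum_{i\in I_Q}\sum_{M,\pi}\frac{\mathbb P_y(M_i=M,\ \pi_i=\pi)^2}{\mathbb P_y(\pi_i=\pi)}\ \le\ C\sum_{i\in I_Q}\mathcal C_i.
\end{aligned}\tag{13}$$
The first inequality uses statements 1 and 3, and the second uses statement 3. The last uses statement 2 and the fact that $(M_i,\pi_i)$ determines $H_i$.

*Step 4: summation.* Apply Cauchy–Schwarz to (12), and insert (9), (10) and (13). This yields
$$a\nu\le\sqrt{\nu\,\mathbb E_ye_Q}\,\Big(1+C\Big(\sum_{i\in I_Q}\mathcal C_i\Big)^{1/2}\Big),\qquad\text{so}\qquad\mathbb E_ye_Q\ge\frac{c\,a^2\nu}{1+\sum_{i\in I_Q}\mathcal C_i}.$$
We have $\sum_Q\sum_{i\in I_Q}\mathcal C_i\le Cm_N\sum_i\mathcal C_i$. Sum over the $N^r$ cells and use the convexity of $u\mapsto1/(1+u)$. ∎

**Theorem 3.** *If $r\le k$, then for every $m$,*
$$\mathcal R(n,m)\ge c\,(\log n)^{-3k-3}\,\mathcal E(n,m).$$
*For every $r$, we have $\mathcal R(n,\infty)\ge c\,(\log n)^{-3k-3}\,n^{-2s_*/(2s_*+k)}$.*

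*Proof.* Let $r\le k$, and bound the worst-case error from below by the average error under our prior. Given the sample and the randomness of the procedure, $(h,w)$ is fixed, and each block has the posterior studied above.

By Lemma 2, Markov's inequality and Lemma 3, with probability at least $1/2$ Lemma 4 applies to a given block and $\sum_i\mathcal C_i\le CL^{k+1}N^rD^{-k}$. Summing over the $(N/D)^k$ blocks gives
$$\mathcal R(n,m)\ge\frac{c\,a^2}{D^k+L^{k+1}m_N}\ge c\,\lambda L^{-k-1}V(N).$$
Since $V(N)\ge2^{-d}V(N_*)$, both claims follow for $r\le k$.

Now let $r>k$. An admissible task on $\mathbb T^k\times\mathbb T^k$ extends to $\mathbb T^d$: let $f$ ignore the remaining coordinates, and let $\Phi$ fix them. Any procedure in dimension $d$ gives one in dimension $2k$. We append independent uniform coordinates to the sample, integrate the returned $h$ over these coordinates, and project $w$. By Jensen's inequality the error does not increase. The case $r=k$, whose assumptions on $s$ are satisfied, gives the second claim. ∎

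### 3.4 Weighted averaging and ambiguity

The optimal weights of [11] depend on the true distribution. Even this knowledge does not remove the floor.

**Proposition 1 (Oracle weights).** *Let $h$ be trained without $\Phi$. Let $w$ have total mass one and depend arbitrarily on the sample, $h$, $\Phi$ and $f$. Then $\sup_{(\Phi,f)}\mathbb E\|T_wh-f\|^2\ge\mathcal R(n,\infty)$.*

*Proof.* We have $P(T_wh-f)=Ph-f$, and $P$ is a contraction. ∎

The ambiguity decomposition of [11] reads here $\|h-f\|^2=\|Ph-f\|^2+\|h-Ph\|^2$. It suggests using a model that is both accurate and diverse across views. We can now quantify the conflict between these aims. For a learner trained without $\Phi$, put
$$R_0=\sup_{(\Phi,f)}\mathbb E\|h-f\|^2,\qquad R_\infty=\sup_{(\Phi,f)}\mathbb E\|Ph-f\|^2.$$

**Proposition 2 (The price of the gain).** *Let $r\le k$ and $\alpha=2s\kappa/(2s+d)\in(0,1)$. Every such learner satisfies*
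$$R_0^{\alpha}\,R_\infty^{1-\alpha}\gtrapprox n^{-2s/(2s+d)}.$$
*The learner (3) attains equality up to logarithms for each $1\le m\le n^{r/(2s_*+k)}$.*

*Proof.* We may assume $R_0<\infty$. With $m$ independent uniform views, the error averaged over the views is $\|Ph-f\|^2+\|h-Ph\|^2/m$. Take $m=\lceil R_0/R_\infty\rceil\le2R_0/R_\infty$. Theorem 3 gives
$$2R_\infty\ge\mathcal R(n,m)\gtrapprox n^{-2s/(2s+d)}\,(R_0/R_\infty)^{-\alpha},$$
which is the inequality.

In the stated range of $m$, we have $m_{N_*}=m$ and $\mathcal E(n,m)=n^{-2s/(2s+d)}m^{-\alpha}$. For the learner (3), Theorem 2 and $\|Ph-f\|\le\|Th-f\|$ give $R_\infty\lessapprox\mathcal E(n,m)$. The decomposition in that proof, with $T$ omitted, gives $R_0\lessapprox N_*^d/n=m\,\mathcal E(n,m)$. ∎

In particular, if $R_0\approx n^{-2s/(2s+d)}$, then $R_\infty\approx R_0$. To improve its rate by TTA, a model must be polynomially suboptimal when used alone.

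### 3.5 Averaging before the last nonlinearity

Soft thresholding is a difference of two ReLU units: $S_\vartheta(u)=(u-\vartheta)_+-(-u-\vartheta)_+$. Thus $\sum_jS_{\vartheta_j}(h_j)$ is a model whose last hidden layer has $O(\log n)$ units. We now average the inputs of this layer over the views. Neither the $h_j$ nor the thresholds depend on $\Phi$.

**Theorem 4.** *Let $T$ and $\vartheta_j$ be as in Lemma 1, and let $J$ be the largest integer with $V(2^J)\log n\le1$. For all $r$ and $m$ and every admissible task,*
$$\mathbb E\Big\|\sum_{j\le J}S_{\vartheta_j}(Th_j)-f\Big\|^2\le C\log n\,\Big((nm)^{-\frac{2s}{2s+d}}+n^{-\frac{2s}{2s+k}}\Big).$$
*Moreover, $\mathcal R_{\rm train}(n)\approx n^{-2s/(2s+k)}$.*

*Proof.* Let $N_0$ solve $V(N_0)=N_0^{-2s}$. Then $N_0^{-2s}$ is the larger of the two rates in the display, and $N_0\le2^J$ for large $n$.

The sequence $\vartheta_j^2$ increases geometrically. The sequence $\vartheta_j^{2-p}2^{-jsp}$ decreases geometrically, because $V(2N)\le2^dV(N)$ and $s>d\delta$. Both are $O(N_0^{-2s}\log n)$ when $2^j$ is within a factor two of $N_0$.

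Write $f=\sum_{j\le J}T\Pi_jf+T(f-K_Jf)$. By (2) and $\vartheta_J\ge c$, the last term has squared norm at most $C\vartheta_J^{2-p}2^{-Jsp}$. Lemma 1 and Minkowski's inequality prove the display.

Taking $m=\infty$ bounds $\mathcal R_{\rm train}$ from above. For the lower bound, take $\Phi$ to be the identity. The admissible targets then include a fixed Hölder ball of order $s$ in the $k$ variables $z$. The minimax squared $L^2$ error over such a ball, with uniform inputs and Gaussian noise, is at least $cn^{-2s/(2s+k)}$ [14]. ∎

Ordinary data augmentation also attains the training-time rate. It replaces $Th_j(x)$ by $n^{-1}\sum_ly_l\int\Pi_j(x-g_\tau x_l)\,d\tau$. This variable has mean $\Pi_jf(x)$ and obeys the kernel bounds of Lemma 1 with $m=\infty$, so the same proof applies.

Theorems 2–4 and (1) together prove Theorem 1.

## 4 Related works

The empirical behavior of TTA is studied in [13], and its ensemble interpretation in [11]. The closest theoretical results are the following.

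- Elesedy and Zaidi [9] show that projecting a predictor onto the invariant functions reduces its error.
- Mei, Misiakiewicz and Montanari [12] compare output averaging with training-time augmentation for kernel ridge regression in high dimension. Our lower bounds are in fixed dimension and cover all learners.
- Tahmasebi and Jegelka [15] obtain the quotient-dimension rate for kernel regression with a known group. This is the benchmark $\mathcal R_{\rm train}$ in the Sobolev case.
- Tahmasebi and Weber [16] determine how many views approximate the full group average of a frozen model. We determine how accurate that average can be.
- Waber et al. [17] separate training with and without symmetry for specified stochastic gradient dynamics.

To our knowledge, neither the exponents of TTA in Theorem 1 nor a separation from training-time augmentation valid for all learners was previously known.

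Several ideas in the proofs come from elsewhere. Thresholding, and the gap between linear and nonlinear estimation for $p<2$, are classical [8]. Cycle spinning [6] averages thresholded estimates over shifts. Undersmoothing before averaging is used in distributed regression [18]. Proposition 2 is akin to the bias–variance lower bounds of [7].

Exponential intersection tails come from [3] and were used to hide paths in noise in [1]; see also [2] for the detection of curves. The moment estimate in Lemma 2 follows the idea of local nondeterminism [4]. Its transfer to the posterior is a two-replica argument, as used for spin glasses and directed polymers [5]. Step 3 of Lemma 4 is a van Trees argument [10]. The resampling in Step 2 is what connects these tools to orbit averages.

## 5 Conclusion and Discussion

We have determined the statistical value of averaging outputs over a symmetry. For $p=2$, it can replace training-time augmentation, provided that the model is deliberately undersmoothed. For $p<2$, no learner achieves this. A model must decide which local features to keep before the views have pooled their evidence. Moving the average in front of that decision restores the optimal rate.

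These conclusions concern worst-case errors. They do not predict the gain of a particular network on a particular dataset.

### 5.1 Future works

- For $r>d/2$, we have determined the floor but not the full dependence on $m$. The case $k=1$ and the exact logarithmic factors are also not settled here.
- Our deformations are smooth and arbitrarily close to the identity in $C^1$, but their higher derivatives are not uniformly bounded. For a much smaller family, the symmetry may be learnable from the sample. The transition between these situations remains to be described.
- Our estimators use $s$, $p$ and $m$. Adaptive versions, and the corresponding rates for majority votes in classification, would be of interest.

## References

1. Arias-Castro, E., Candès, E.J., Helgason, H., Zeitouni, O.: Searching for a trail of evidence in a maze. Ann. Statist. 36 (2008)
2. Arias-Castro, E., Donoho, D.L., Huo, X.: Adaptive multiscale detection of filamentary structures in a background of uniform random points. Ann. Statist. 34 (2006)
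3. Benjamini, I., Pemantle, R., Peres, Y.: Unpredictable paths and percolation. Ann. Probab. 26 (1998)
4. Berman, S.M.: Local nondeterminism and local times of Gaussian processes. Indiana Univ. Math. J. 23 (1973)
5. Comets, F.: Directed Polymers in Random Environments. Springer (2017)
6. Coifman, R.R., Donoho, D.L.: Translation-invariant de-noising. In: Wavelets and Statistics. Springer (1995)
7. Derumigny, A., Schmidt-Hieber, J.: On lower bounds for the bias-variance trade-off. Ann. Statist. 51 (2023)
8. Donoho, D.L., Johnstone, I.M.: Minimax estimation via wavelet shrinkage. Ann. Statist. 26 (1998)
9. Elesedy, B., Zaidi, S.: Provably strict generalisation benefit for equivariant models. In: ICML (2021)
10. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995)
11. Kimura, M.: Understanding test-time augmentation. arXiv:2402.06892 (2024)
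12. Mei, S., Misiakiewicz, T., Montanari, A.: Learning with invariances in random features and kernel models. In: COLT (2021)
13. Shanmugam, D., Blalock, D., Balakrishnan, G., Guttag, J.: When and why test-time augmentation works. arXiv:2011.11156 (2020)
14. Stone, C.J.: Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10 (1982)
15. Tahmasebi, B., Jegelka, S.: The exact sample complexity gain from invariances for kernel regression. In: NeurIPS (2023)
16. Tahmasebi, B., Weber, M.: Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032 (2026)
17. Waber, J., Piccolo, V., Dandi, Y., Krzakala, F.: Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420 (2026)
18. Zhang, Y., Duchi, J., Wainwright, M.: Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. J. Mach. Learn. Res. 16 (2015)
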